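# The 0.39-Bit Gap of Linear Scalar Coding Is the Threshold of Undecidability for MISO Multicasting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomly beamformed Alamouti modulation with a scalar code is known to come within $\Delta\approx0.39$ bits/symbol of the capacity of every multiple-input single-output (MISO) multicast channel. On some channels a tailored space-time modulation loses nothing. We show that these extremes cannot be told apart. For every $\varepsilon>0$ and all sufficiently high SNR, it is undecidable whether the best linear modulation for a given finite set of channel vectors is lossless or loses at least $\Delta-\varepsilon$. Here the symbols are Gaussian and the numbers of antennas and users are unrestricted. The result covers linear receivers at any symbol rate and arbitrary receivers at symbol rates up to one. In the same setting, the delay needed to improve on $\Delta$ by a fixed amount has no computable bound, even when a lossless modulation exists. For each fixed delay, such an improvement is NP-hard.

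## I. Introduction

A transmitter with $M$ antennas sends a common message to finitely many single-antenna users. In each channel use, user $u$ observes
$$y_u=h_u^\top\mathbf x+n_u,$$
where $n_u\sim\mathcal{CN}(0,1)$ and the average of $\|\mathbf x\|^2$ is at most $\mathrm{SNR}$. The channel set $\mathcal H=\{h_u\}$ is constant and known to all parties. Its multicast capacity is
$$C=\max_{\Sigma\succeq0,\ \operatorname{tr}\Sigma\le1}\ \min_u\ \ln\left(1+\mathrm{SNR}\,h_u^\top\Sigma\bar h_u\right),\tag{1}$$
which a semidefinite program computes. Rates in formulas are in nats.

Scalar coding approaches (1) by combining a linear space-time modulation with a code designed for a single antenna. For open-loop transmission, Narula, Trott and Wornell [1] bounded its loss by 0.833 bits/symbol. Domanovitz and Erez [2] combined random beamforming with Alamouti modulation [3] and lowered the bound to
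$$\Delta=\ln2-1+\gamma\approx0.27\text{ nats}\approx0.39\text{ bits},$$
where $\gamma\approx0.577$ is Euler's constant. Wu, Ma and So [4] obtained the same gap relative to (1) for every channel set.

These schemes use nothing about $\mathcal H$ except a covariance matrix, and sometimes one can do better. For example, if all channel vectors are real, a beamformed real orthogonal design [5] attains (1). It is therefore natural to ask what the performance limit of scalar coding is for a given group of users, and which modulations approach it.

We show that the interval $[C-\Delta,C]$ is, in the worst case, all that can be computed about this limit. We construct channel sets for which either some modulation gives every user an exactly orthogonal, capacity-achieving channel, or every modulation of every block length loses almost $\Delta$ at high SNR. No algorithm can decide which case holds. The receiver may be linear with any symbol rate, or arbitrary with symbol rate at most one. In particular, the limit has no computable formula.

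Optimal multicast beamforming is known to be NP-hard [6]. A tight NP-hardness result is also known for the geometric mean of linear forms [7], the quantity behind the constant of [1]. Neither result addresses space-time modulation. Known converses for space-time modulation concern structured classes, such as orthogonal designs [8] and symbolwise decodable codes [9]. Undecidability has appeared for entanglement-assisted multiple access [10] and for Gaussian networks [11]. In our problem the channel is classical and its capacity is easy to compute, so the difficulty comes entirely from the linear architecture.

Our source of undecidability is the theorem MIP\* = RE [12]. We encode a game as a linear subspace and decode through fourth moments, following ideas of [13], [14]. The main new ingredient is a sharp bound on the expected log-determinant of a circularly symmetric Gaussian matrix with arbitrary correlations, for which Alamouti modulation is extremal.

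Section II defines the schemes, and Section III collects the known results that we use. Section IV states the theorems and derives them from four lemmas. Section V concludes, and the Appendix proves the lemmas.

## II. Scalar Coding

A *modulation* of block length $T$ is a list of matrices $X_1,\dots,X_K\in\mathbb C^{T\times M}$ with $\sum_k\|X_k\|_F^2\le N$, where $N=2T$. The transmitted block is $\sqrt{\mathrm{SNR}}\sum_kx_kX_k$, and the $x_k$ are independent real Gaussian symbols of variance $1/2$. This is the general linear dispersion form [15], so conjugation is allowed. The symbol rate is $K/N$.

The equivalent channel matrix $H=H(h)\in\mathbb R^{N\times K}$ has $k$th column $(\operatorname{Re}X_kh;\operatorname{Im}X_kh)$. We consider two receiver models.

**(L) Linear receiver, any $K$.** The MMSE equalizer yields the rate
$$I_{\rm L}(h)=-\frac1N\sum_k\ln e_k,\qquad e_k=\left[(I+\mathrm{SNR}\,H^\top H)^{-1}\right]_{kk}.$$

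**(J) Joint receiver, $K\le N$.** The rate is the full mutual information
$$I_{\rm J}(h)=\frac1N\ln\det(I+\mathrm{SNR}\,HH^\top).$$

Model (J) needs a restriction on $K$, since it would otherwise include vector coding. By Hadamard's inequality, the two expressions satisfy $I_{\rm L}\le I_{\rm J}$ for every $K$.

Time sharing corresponds to a direct sum of modulations, with the power constraint imposed only on the total. A modulation has *delay at most $D$* if it is a direct sum of modulations of block lengths at most $D$. Since $\mathcal H$ is finite, time sharing approaches the ergodic rates of randomized modulations by the law of large numbers.

Fix either receiver model. The *scalar coding limit* is
$$C_{\rm sc}=\sup\ \min_u I(h_u)\le C,$$
where the supremum is over all modulations. Let $C_{\rm sc}^D$ be the supremum over delay at most $D$, with $C_{\rm sc}^\infty=C_{\rm sc}$.

A modulation is an *orthogonal design for $\mathcal H$* if $K=N$ and every $H(h_u)$ is an orthogonal matrix. A matched filter then gives every user the rate $\ln(1+\mathrm{SNR})$.

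We use the following notation. Let $J=\begin{pmatrix}0&-I_T\\I_T&0\end{pmatrix}$, and for $w\in\mathbb C$ put
$$w\cdot A=(\operatorname{Re}w)A+(\operatorname{Im}w)JA.$$
Traces and Schatten norms are normalized by $N$, whatever the size of the matrix:
$$\tau=\tfrac1N\operatorname{tr},\qquad\|A\|_p^p=\tau\big[(A^\top A)^{p/2}\big].$$
The Frobenius norm $\|\cdot\|_F$ is not normalized. The matrix $A_{\mathcal K}$ is $A$ with the columns outside $\mathcal K$ set to zero. Channel sets given to an algorithm have algebraic entries.

## III. Review of Known Results

### A. Randomly beamformed Alamouti modulation

Let $\xi$ have density $4xe^{-2x}$ on $x>0$. Then $\mathbb E\xi=1$, $\mathbb E\xi^{-1}=2$ and $\mathbb E\ln\xi=-\Delta$.

**Proposition 1** ([4]; see also [2]). *For every channel set and SNR, $C_{\rm sc}^2\ge C-\Delta$.*

To see this, take $\Sigma$ optimal in (1) and send each Alamouti block along two independent $\mathcal{CN}(0,\Sigma/2)$ beamformers. User $u$ sees the SNR $c\xi$, where $c=\mathrm{SNR}\,h_u^\top\Sigma\bar h_u$. Convexity in $\ln\xi$ gives
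$$\mathbb E\ln(1+c\xi)\ge\ln(1+ce^{-\Delta})\ge\ln(1+c)-\Delta.$$

### B. Projection games

A *projection game* has two disjoint finite sets of questions and a rational distribution on pairs $(v,s)$, one question from each set. Every question $\nu$ has positive probability and a nonempty finite answer set $\mathcal A_\nu$. Every pair in the support carries a map $\pi_{vs}:\mathcal A_v\to\mathcal A_s$.

A family $(c_{\nu,a})$ of scalars or matrices is *consistent* if, for every pair in the support and every $b\in\mathcal A_s$,
$$c_{s,b}=\sum_{a:\,\pi_{vs}(a)=b}c_{v,a}.\tag{2}$$
A *perfect labeling* of dimension $T$ is a consistent family of orthogonal projectors $P_{\nu,a}$ on $\mathbb C^T$ with $\sum_aP_{\nu,a}=I$ for every $\nu$.

Define
$$\operatorname{val}_d=\max\ \mathbb E_{v,s}\sum_a\frac1n\operatorname{tr}\big(O_{v,a}O_{s,\pi_{vs}(a)}\big).$$
The maximum is over $n\le d$ and $n\times n$ matrices $O_{\nu,a}\succeq0$ with $\sum_aO_{\nu,a}\preceq I$. Thus $\operatorname{val}_1$ is the classical value of the game, and $\operatorname{val}_\infty=\sup_d\operatorname{val}_d$ is at most its entangled value. Since $\operatorname{tr}AB\le\operatorname{tr}A\operatorname{tr}B$ for $A,B\succeq0$,
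$$\operatorname{val}_d\le d\operatorname{val}_1.\tag{3}$$

**Proposition 2.** *Fix $\delta>0$.*

*(a) ([12], [16]) There is a computable map from Turing machines to projection games such that the game has a perfect labeling if the machine halts, and has $\operatorname{val}_\infty\le\delta$ otherwise.*

*(b) ([17], [18]) It is NP-hard to distinguish games with a perfect labeling of dimension one from games with $\operatorname{val}_1\le\delta$. The sizes of the answer sets may be bounded in terms of $\delta$.*

Part (a) is the hardness of quantum label cover [19]. The games of [12] have either entangled value at most $1/2$, or a perfect finite-dimensional synchronous strategy in which the measurements for jointly asked questions commute. Sending both questions to one player and one of them to the other gives a projection game. Parallel repetition [16] then lowers the value in the non-halting case to $\delta$. These steps are collected in [20, Sec. 2.5].

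### C. Smooth games

Call a game *$\delta$-smooth* if there is a $t$ such that every $\pi_{vs}$ is at most $t$-to-one and
$$\Pr\big[\pi_{vs}(a)=\pi_{vs}(a')\mid v\big]\le\delta/t\quad\text{for all }v\text{ and }a\ne a'.$$
The games in Proposition 2 may be taken to be $\delta$-smooth. This follows from the dummy-question construction of [21], whose quantum version is studied in [22]. We recall the argument.

Let $t$ bound the sizes of the answer sets, and let $m=\lceil t/\delta\rceil$. Draw independent pairs $(v_i,s_i)$ for $i\le m$, and a uniform index $k$. The first question is $(v_1,\dots,v_m)$. The second consists of $k$ and the same tuple with $v_k$ replaced by $s_k$. Answers are tuples. The new map applies $\pi_{v_ks_k}$ in coordinate $k$ and the identity elsewhere.

This map is at most $t$-to-one. Two distinct answers collide only if $k$ is the sole coordinate in which they differ, which has probability at most $1/m$. Tensor products preserve perfect labelings. Fixing $k$ and the other questions, and summing over the other answers, shows that no $\operatorname{val}_d$ increases. For fixed $t$ and $\delta$, the size of the game grows polynomially.

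## IV. The Threshold of Undecidability

### A. Main results

For every $\varepsilon>0$ there is a number $\mathrm{SNR}_\varepsilon$ such that the following three theorems hold under either receiver model.

**Theorem 1.** *There is a computable map from Turing machines to finite channel sets, all having $C=\ln(1+\mathrm{SNR})$, with these properties.*

*(a) If the machine halts, the channel set has an orthogonal design. Hence $C_{\rm sc}=C$ at every SNR.*

*(b) Otherwise, $C_{\rm sc}\le C-\Delta+\varepsilon$ for all $\mathrm{SNR}\ge\mathrm{SNR}_\varepsilon$.*

By Proposition 1, the number $C-\Delta/2$ always approximates $C_{\rm sc}$ within $\Delta/2$. By Theorem 1, no algorithm has a smaller worst-case error over channel sets and SNR values.

**Theorem 2.** *For every computable positive integer function $D(\mathcal H)$, there is a channel set $\mathcal H$ that has a capacity-achieving orthogonal design and yet satisfies*
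$$C_{\rm sc}^{D(\mathcal H)}\le C-\Delta+\varepsilon\quad\text{for all }\mathrm{SNR}\ge\mathrm{SNR}_\varepsilon.$$

**Theorem 3.** *Fix a finite $D$ and $\mathrm{SNR}\ge\mathrm{SNR}_\varepsilon$. It is NP-hard to distinguish channel sets on which one fixed beamformer achieves $C=\ln(1+\mathrm{SNR})$ from channel sets with $C_{\rm sc}^D\le\ln(1+\mathrm{SNR})-\Delta+\varepsilon$.*

The rate of an explicitly listed modulation is easy to evaluate. So, unless P = NP, no polynomial-time algorithm that lists a modulation of bounded delay can guarantee a constant gap smaller than $\Delta$. This holds even on channels where plain beamforming is optimal.

### B. From games to channels

Fix a game, a rational $\beta\in(0,1/2]$ and an even integer $q\ge4$. A user is a pair $u=(\nu,\zeta)$, where $\nu$ is a question and $\zeta=(\zeta_a)_{a\in\mathcal A_\nu}$ is a vector of $q$th roots of unity.

To draw a random user, first draw $(v,s)$ from the game. Take $\nu=s$ with probability $\beta$ and $\nu=v$ otherwise, and choose $\zeta$ uniformly.

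Let $\mathcal F$ be the space of functions
$$f(\nu,\zeta)=\sum_a\zeta_ac_{\nu,a},$$
where $(c_{\nu,a})$ is a consistent family of complex numbers. We have $\mathbb E|f|^2=\mathbb E_\nu\sum_a|c_{\nu,a}|^2$.

Orthogonalize a basis of $\mathcal F$ with rational coefficients. Replace each basis function $f$ by rational multiples $r_1f,\dots,r_lf$ with $\sum r_i^2=1/\mathbb E|f|^2$. Such $r_i$ can be found in polynomial time by writing $i/j=ij/j^2$ and expanding $ij$ in binary. Call the resulting functions $f_1,\dots,f_M$, with the single function $0$ if $\mathcal F=\{0\}$. The channel of user $u$ is
$$h_u=(f_1(u),\dots,f_M(u))^\top.$$
Its entries lie in the fixed field $\mathbb Q(e^{2\pi i/q})$.

The $f_m$ form a Parseval frame of $\mathcal F$. Hence
$$\mathbb E|h_u^\top w|^2\le\|w\|^2\qquad(w\in\mathbb C^M),\tag{4}$$
and every $f\in\mathcal F$ equals $h_u^\top w$ for some $w$ attaining equality in (4). In particular, $\mathbb E\,h_u^\top\Sigma\bar h_u\le\operatorname{tr}\Sigma$, so
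$$C\le\ln(1+\mathrm{SNR}).\tag{5}$$

*A perfect labeling gives an orthogonal design.* The matrix $U(\nu,\zeta)=\sum_a\zeta_aP_{\nu,a}$ is unitary, and its entries belong to $\mathcal F$. Therefore $U(u)=\sum_mf_m(u)U_m$ with $\sum_m\|U_m\|_F^2=T$. Let antenna $m$ send $\sqrt{\mathrm{SNR}}\,U_m$ times a vector of $T$ complex symbols of unit variance. This meets the power constraint, and user $u$ sees the unitary channel $U(u)$. Thus $C_{\rm sc}=C=\ln(1+\mathrm{SNR})$. When $T=1$, the scheme is a fixed beamformer.

*Every modulation gives a consistent family.* The entries of $X_kh_u$, as functions of $u$, belong to $\mathcal F$. Hence
$$H(h_u)=\sum_a\zeta_a\cdot A_{\nu,a}\tag{6}$$
for a consistent family of real $N\times K$ matrices. Put $p_\nu=\sum_a\|A_{\nu,a}\|_2^2$. By (4),
$$\mathbb E\|H(h_u)\|_2^2\le1,\qquad\mathbb Ep_v\le2,\qquad\mathbb Ep_s\le1/\beta.\tag{7}$$
By appending zero columns, we assume from now on that $K\ge N$.

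### C. Bounding the rate of an arbitrary modulation

The bound rests on four lemmas, whose proofs are deferred to the Appendix. For $0<z\le1$, define
$$\Psi(A)=\tau\ln(zI+AA^\top)-\|A\|_2^2.$$
The first lemma is the source of the constant $\Delta$.

**Lemma 1.** *Let $G=\sum_{a=1}^ng_a\cdot B_a$, where the $B_a$ are real $N\times N$ matrices and the $g_a$ are independent $\mathcal{CN}(0,1)$ variables.*

*(a) If $\mathbb EGG^\top\preceq I$ and $\mathbb EG^\top G\preceq I$, then for every $z>0$,*
$$\mathbb E\,\tau\ln(zI+GG^\top)\le\mathbb E\ln(z+\xi).$$

*(b) For arbitrary $B_a$, we have $\mathbb E\Psi(G)\le-1-\Delta+2ez$.*

Alamouti modulation has $GG^\top=\xi I$ and attains equality in (a).

To compare (6) with a Gaussian matrix, we first remove directions of large power. Fix $\Lambda\ge1$, and for each question $\nu$ fix any set $\mathcal K_\nu$ of $N$ columns. For a first question $v$, define two orthogonal projectors:

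- $Q_v$ is the spectral projector of $\sum_a(A_{v,a}A_{v,a}^\top+JA_{v,a}A_{v,a}^\top J^\top)$ for the interval $[0,\Lambda]$.
- $Q_v'$ is the spectral projector of the $\mathcal K_v\times\mathcal K_v$ submatrix of $\sum_aA_{v,a}^\top A_{v,a}$ for $[0,\Lambda]$, extended by zeros.

Put
$$B_{v,a}=Q_vA_{v,a}Q_v',\qquad\kappa_v=\sum_a\|B_{v,a}\|_4^4.$$
Then
$$\sum_aB_{v,a}B_{v,a}^\top\preceq\Lambda I,\qquad\sum_aB_{v,a}^\top B_{v,a}\preceq\Lambda I,\qquad\kappa_v\le\Lambda^2.\tag{8}$$

**Lemma 2.** *For every $v$, the matrix $H=\sum_a\zeta_a\cdot A_{v,a}$ satisfies*
$$\mathbb E_\zeta\Psi(H_{\mathcal K_v})\le-1-\Delta+2ez+\frac{3p_v}{\Lambda}\ln\frac1z+2z^{-3/2}\sqrt{p_v\kappa_v}.$$

An improvement on Alamouti modulation therefore requires $\kappa_v$ to be bounded away from zero on average. The next lemma shows that this forces the game to have a good strategy.

**Lemma 3.** *Suppose that the game is $\delta$-smooth with $\delta\le1$, that $\operatorname{val}_{2D}\le\delta$, and that the modulation has delay at most $D\le\infty$. Then*
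$$\mathbb E\kappa_v\le4\Lambda^{3/2}(\delta/\beta)^{1/4}.$$

The last lemma reduces model (L) to $N$ columns per question.

**Lemma 4.** *Suppose that $\mathrm{SNR}>1$ and $\mathbb EI_{\rm L}(h_u)\ge\ln\mathrm{SNR}-1$. Then the sets $\mathcal K_\nu$ can be chosen so that $H=H(h_u)$ satisfies*
$$\mathbb E\|H-H_{\mathcal K_\nu}\|_1\le2q^2\sqrt{\frac8{\ln\mathrm{SNR}}}+\frac2{\sqrt{q-1}}.\tag{9}$$

We now combine the lemmas, under the hypotheses of Lemma 3. For users with $\nu=s$ we use only $\Psi\le z-1$, which follows from $\ln x\le x-1$. Lemmas 2 and 3, the bounds (7) and the Cauchy–Schwarz inequality give
$$\mathbb E\,\tau\ln(zI+H_{\mathcal K_\nu}H_{\mathcal K_\nu}^\top)\le-(1-\beta)\Delta+2ez+\frac6\Lambda\ln\frac1z+6z^{-3/2}\Lambda^{3/4}\left(\frac\delta\beta\right)^{1/8}.\tag{10}$$

Choose rational $\beta,z,\Lambda,\delta$, in this order, so that the right side is at most $-\Delta+\varepsilon/2$. Next choose $q$, and then $\mathrm{SNR}_\varepsilon>1/z$, so that the right side of (9) is at most $\varepsilon\sqrt z/2$ whenever $\mathrm{SNR}\ge\mathrm{SNR}_\varepsilon$. All these choices depend on $\varepsilon$ alone.

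For such an SNR,
$$I_{\rm L}\le I_{\rm J}\le\ln\mathrm{SNR}+\tau\ln(zI+HH^\top).$$
In model (J) we have $H=H_{\mathcal K_\nu}$, and (10) applies directly.

In model (L), suppose first that the hypothesis of Lemma 4 fails. Then some user has rate below $\ln\mathrm{SNR}-1<\ln\mathrm{SNR}-\Delta$. Otherwise, use the sets supplied by that lemma. The function $x\mapsto\ln(z+x^2)$ is $z^{-1/2}$-Lipschitz, so Mirsky's singular value inequality gives
$$\tau\ln(zI+HH^\top)\le\tau\ln(zI+H_{\mathcal K_\nu}H_{\mathcal K_\nu}^\top)+z^{-1/2}\|H-H_{\mathcal K_\nu}\|_1.$$
The last term has mean at most $\varepsilon/2$.

The worst user does no better than the average. We have thus proved, for every $\delta$-smooth game and both receiver models,
$$\operatorname{val}_{2D}\le\delta\quad\Longrightarrow\quad C_{\rm sc}^D\le\ln\mathrm{SNR}-\Delta+\varepsilon\quad\text{for all }\mathrm{SNR}\ge\mathrm{SNR}_\varepsilon.\tag{11}$$

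### D. Proofs of the theorems

*Proof of Theorem 1.* Apply the construction to the smooth games of Proposition 2(a). A halting machine gives a capacity-achieving orthogonal design. For a non-halting machine, (11) applies with $D=\infty$.

It remains to ensure equality in (5) in the non-halting case. Equality holds exactly when some $\Sigma\succeq0$ of trace at most one satisfies $h_u^\top\Sigma\bar h_u\ge1$ for every $u$. This is decidable by Tarski's procedure for real closed fields.

Every halting machine passes this test. Some non-halting machine also passes it, since otherwise the test would decide halting. Fix the channel set of one such machine, and output that set whenever the test fails. The modified map is computable and has all the stated properties. ∎

*Proof of Theorem 2.* Use the unmodified map. Tarski's procedure decides whether $\operatorname{val}_{2D(\mathcal H)}\le\delta$, and every non-halting machine satisfies this inequality. Since halting is undecidable, some halting machine satisfies it too. Its channel set has a capacity-achieving orthogonal design, and (11) applies. ∎

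*Proof of Theorem 3.* Apply Proposition 2(b) with $\delta/(2D)$, and make the games $\delta$-smooth. The answer sets have bounded size, so the channel set is constructed in polynomial time. A perfect labeling of dimension one gives a capacity-achieving beamformer. In the other case, (3) gives $\operatorname{val}_{2D}\le\delta$, and (11) applies. ∎

## V. Conclusion

Over the class of all finite MISO multicast channels, one semidefinite program places the limit of linear scalar coding in an interval of about 0.39 bits/symbol. Under either receiver model, no algorithm can always shorten this interval by a fixed amount. Longer modulations can remove the entire loss, but there is no computable bound on the delay required to remove any fixed part of it.

The hard channel sets are worst-case constructions with many antennas and users. The sharp constant concerns high SNR, and we have not determined the corresponding threshold at each finite SNR.

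## VI. Appendix

### A. Proof of Lemma 1

Put
$$R=(zI+GG^\top)^{-1},\qquad S=(zI+G^\top G)^{-1}.$$
For an $N\times N$ matrix $A$, write $A^J=JAJ^\top$ and $A_\pm=(A\pm A^J)/2$. Then $A_+$ commutes with $J$, and $A_-$ anticommutes with it.

Let $G_1,G_2$ be further independent copies of $G$, and let $\mathbb E'$ average over these copies only. Define
$$Y=\mathbb E'G_1SG_1^\top,\qquad Z=\mathbb E'G_1^\top RG_1,\qquad\Omega=\mathbb E'G_1^\top RJG_1,$$
$$W=G_1SG_2^\top,\qquad\Theta=W-W^\top,\qquad\Xi=\tfrac12\mathbb E'\operatorname{tr}(R\Theta R\Theta^J).$$
The matrices $JG_1$ and $G_1$ have the same law. Hence $Y$ commutes with $J$, and replacing $R$ by $R_+$ changes neither $Z$ nor $\Omega$.

**Step 1: an exact identity.** We claim that
$$\frac N{z^2}=\mathbb E\left[\operatorname{tr}(RR^J)+2\operatorname{tr}(RR^JY)+\operatorname{tr}(RYR^JY)+\Xi\right].\tag{12}$$
This is an instance of equivariant localization [23], [24], applied to the graph of $G^\top$. We give a direct proof.

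Regard $G$ as a function of $g\in\mathbb C^n$, with real coordinates $g_a=g_a'+ig_a''$. Set
$$V=\begin{pmatrix}\sqrt zI\\G^\top\end{pmatrix},\quad\Pi=VRV^\top,\quad\hat J=J\oplus0,\quad\mu=\Pi\hat J\Pi,\quad F=\Pi\,d\Pi\wedge d\Pi.$$
The matrix $\Pi$ is an orthogonal projector. Therefore $\Pi\,d\Pi\,\Pi=0$, and $d\Pi\wedge d\Pi$ commutes with $\Pi$.

Let $\iota$ denote contraction with the vector field generating $g\mapsto e^{it}g$. Since $\Pi(e^{it}g)=e^{t\hat J}\Pi(g)e^{-t\hat J}$, we have $\iota\,d\Pi=[\hat J,\Pi]$. It follows that
$$\iota F=-\Pi(\hat J\,d\Pi+d\Pi\,\hat J)\Pi=-\Pi\,d\mu\,\Pi,\qquad\Pi\,dF\,\Pi=0.$$
The operator $d_\iota=d+\iota$ is an odd derivation, and these identities say that $\Pi\,d_\iota(\mu+F)\,\Pi=0$. Hence the form
$$\alpha=\operatorname{tr}\big[(\mu+F)\wedge(\mu+F)\big]$$
satisfies $d_\iota\alpha=0$.

For $\omega=\sum_adg_a'\wedge dg_a''$, we have $\iota\omega=-\frac12d\|g\|^2$. So $\phi=\exp(-\|g\|^2-2\omega)$ also satisfies $d_\iota\phi=0$.

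Let $\alpha_r$ be the pullback of $\alpha$ under $g\mapsto rg$. It is again $d_\iota$-closed. Contraction $\iota_0$ with the radial vector field anticommutes with $\iota$, so Cartan's formula gives $r\partial_r\alpha_r=d_\iota\iota_0\alpha_r$. Consequently,
$$r\frac d{dr}\int\alpha_r\wedge\phi=\int d_\iota(\iota_0\alpha_r\wedge\phi)=0.$$
Here only the top-degree component is integrated. That component is exact and has a primitive with Gaussian decay, so Stokes' theorem applies.

At $r=0$, the form $\alpha_r$ is the constant $\operatorname{tr}J^2=-N$. Expand $e^{-2\omega}=\prod_a(1-2\,dg_a'\wedge dg_a'')$, compare $r=0$ with $r=1$, and divide by $(-2\pi)^n$. This gives
$$-N=\mathbb E\Big[\operatorname{tr}\mu^2-\sum_a\operatorname{tr}\big(\mu F(\partial_a',\partial_a'')\big)+\frac14\sum_{a,b}\operatorname{tr}(F_{12}F_{34}-F_{13}F_{24}+F_{14}F_{23})\Big],\tag{13}$$
where the indices $1,2,3,4$ stand for the coordinate vectors $\partial_a',\partial_a'',\partial_b',\partial_b''$.

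We evaluate (13) in the orthonormal frame $VR^{1/2}$. There $\mu$ becomes $zR^{1/2}JR^{1/2}$. Since $d\Pi\,V=(I-\Pi)dV$ and $I-G^\top RG=zS$, the form $F$ becomes
$$zR^{1/2}(dG\wedge S\,dG^\top)R^{1/2}.$$
Also, $\partial_a'G=B_a$, $\partial_a''G=JB_a$, and
$$\sum_a(B_aSB_a^\top J^\top-JB_aSB_a^\top)=-2JY.$$
The first two terms of (13) and the $F_{12}F_{34}$ term are therefore $-z^2$ times the first three terms of (12).

Finally, $\Theta^J$ is obtained from $\Theta$ by replacing $(G_1,G_2)$ with $(JG_1,JG_2)$. Each real coordinate has variance $1/2$, so expanding $\mathbb E'$ gives
$$z^2\,\mathbb E'\operatorname{tr}(R\Theta R\Theta^J)=\frac12\sum_{a,b}\operatorname{tr}(F_{13}F_{24}-F_{14}F_{23}).$$
The remaining terms of (13) thus equal $-z^2\Xi$, which proves (12).

**Step 2: bounding $\Xi$.** Exchanging $G_1$ and $G_2$ transposes $W$. Hence
$$\Xi=\mathbb E'\operatorname{tr}(RWRJWJ^\top)-\mathbb E'\operatorname{tr}(RWRJW^\top J^\top).$$
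The second expectation equals $\operatorname{tr}(\Omega^\top S\Omega S)\ge0$. In the first, substitute $J^\top R=-J(R_++R_-)$ and $RJ=J(R_+-R_-)$. The mixed terms cancel, and we obtain
$$\Xi\le\mathbb E'\operatorname{tr}\big[(JR_-W)^2\big]-\mathbb E'\operatorname{tr}\big[(JR_+W)^2\big].\tag{14}$$

Since $|\operatorname{tr}A^2|\le\|A\|_F^2$, the first term is at most
$$\mathbb E'\|S^{1/2}G_2^\top JR_-G_1S^{1/2}\|_F^2=\operatorname{tr}\big[(R_-Y)^2\big].$$

For the second term, put $L=R_+^{1/2}WR_+^{1/2}$. Then
$$-\operatorname{tr}\big[(JR_+W)^2\big]=\operatorname{tr}(L^JL)=\operatorname{tr}L_+^2-\operatorname{tr}L_-^2.$$
The substitution $G_1\mapsto JG_1$ changes the sign of $\operatorname{tr}L_+^2$, so this quantity has mean zero. Moreover,
$$-\mathbb E'\operatorname{tr}L_-^2\le\mathbb E'\|L_-\|_F^2=\tfrac12\mathbb E'\big[\|L\|_F^2-\operatorname{tr}(L^\top L^J)\big]=\tfrac12\operatorname{tr}\big[(SZ)^2\big]-\tfrac12\operatorname{tr}(\Omega^\top S\Omega S).$$

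Insert these bounds into (14) and then into (12). The terms $\operatorname{tr}[(R_-Y)^2]$ cancel, because
$$\operatorname{tr}(RYR^JY)=\operatorname{tr}\big[(R_+Y)^2\big]-\operatorname{tr}\big[(R_-Y)^2\big].$$
We arrive at
$$z^{-2}\le\mathbb E\,\tau\left[RR^J+2RR^JY+(R_+Y)^2+\tfrac12(SZ)^2\right].\tag{15}$$

**Step 3: proof of (a).** By hypothesis, the positive map $A\mapsto\mathbb E'G_1AG_1^\top$ and its adjoint both send $I$ to a matrix at most $I$. The eigenvalues of $Y$ are therefore obtained from those of $S$ by a doubly substochastic matrix. The same holds for $Z$ and $R$.

The matrices $R$ and $S$ have the same eigenvalues. So each of $S,Y,Z,R^J,R_+$ has $p$-norm at most $\|R\|_p$ for $p\ge1$. Hölder's inequality turns (15) into
$$z^{-2}\le\mathbb E\,\tau\left[R^2+2R^3+\tfrac32R^4\right]=m(z)-m'(z)+\tfrac14m''(z),$$
where $m(z)=\mathbb E\tau R^2$.

The density $k(x)=4xe^{-2x}$ satisfies $k+k'+k''/4=0$, $k(0)=0$ and $k'(0)=4$. Two integrations by parts therefore give
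$$m(z)=\mathbb E\left[(m-m'+\tfrac14m'')(z+\xi)\right]\ge\mathbb E(z+\xi)^{-2}.$$
It follows that $\mathbb E\ln(z+\xi)-\mathbb E\tau\ln(zI+GG^\top)$ is convex in $z$. It tends to zero as $z\to\infty$, so it is nonnegative.

**Step 4: proof of (b).** With $p=\sum_a\|B_a\|_2^2$, Jensen's inequality gives $\mathbb E\Psi(G)\le\ln(z+p)-p$. For fixed $n$ and $N$, the function $\mathbb E\Psi(G)$ therefore attains its maximum over $(B_a)$. It suffices to consider a maximizer.

Differentiate along $G\mapsto(I+tA)G$, with $A$ symmetric and commuting with $J$, and along $G\mapsto G(I+tA)$, with $A$ symmetric. The matrices $\mathbb EGG^\top$ and $\mathbb ERGG^\top$ are symmetric and commute with $J$. Stationarity thus yields
$$\mathbb EGG^\top=\mathbb ERGG^\top\preceq I,\qquad\mathbb EG^\top G=\mathbb EG^\top RG\preceq I.$$
So part (a) applies, and $\mathbb E\|G\|_2^2=1-z\,\mathbb E\tau R$.

The inequality $e^y\le1+(e-1)y$ on $[0,1]$ implies $\ln(z+x)+z/(z+x)\le\ln(ez+x)$ for $x\ge0$. Therefore
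$$1+\mathbb E\Psi(G)\le\mathbb E\tau\ln(ezI+GG^\top)\le\mathbb E\ln(ez+\xi)\le-\Delta+2ez.\qquad∎$$

### B. Proof of Lemma 2

Discard the columns outside $\mathcal K_v$, so that all matrices are square, and drop the index $v$.

For any $A$, the matrix $Y=A(I-Q')A^\top$ has rank at most $r=\operatorname{tr}(I-Q')$. Hence
$$\ln\det(zI+AA^\top)-\ln\det(zI+AQ'A^\top)\le\ln\det(I+Y/z)\le\operatorname{tr}Y+r\ln\frac1z.$$
Equivalently, $\Psi(A)\le\Psi(AQ')+\tau(I-Q')\ln(1/z)$. Since $\Psi(A)=\Psi(A^\top)$, the same bound holds for a projector on the left.

Markov's inequality gives $\tau(I-Q)\le2p/\Lambda$ and $\tau(I-Q')\le p/\Lambda$. As $Q$ commutes with $J$, we obtain
$$\Psi(H)\le\Psi\Big(\sum_a\zeta_a\cdot B_a\Big)+\frac{3p}\Lambda\ln\frac1z.$$

We now use Lindeberg's method, replacing the $\zeta_a$ one at a time by independent $\mathcal{CN}(0,1)$ variables $g_a$. Write
$$\det(zI+AA^\top)=\det\begin{pmatrix}\sqrt zI&A\\-A^\top&\sqrt zI\end{pmatrix}.$$
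The inverse of this block matrix has operator norm at most $z^{-1/2}$. By Hölder's inequality, the third derivative of $\Psi$ in a direction $B$ is at most $4z^{-3/2}\|B\|_3^3$ in absolute value.

As vectors in $\mathbb R^2$, the variables $\zeta_a$ and $g_a$ have the same mean and covariance, and $\mathbb E|g_a|^3<2$. By Taylor's theorem, the replacements change $\mathbb E\Psi$ by at most
$$2z^{-3/2}\sum_a\|B_a\|_3^3\le2z^{-3/2}\sqrt{p\kappa}.$$
Lemma 1(b) completes the proof. ∎

### C. Proof of Lemma 3

Put $\Lambda'=(\beta\delta)^{-1/2}$. For a second question $s$, let $Q_s$ be the spectral projector of $\sum_bA_{s,b}A_{s,b}^\top$ for $[0,\Lambda']$. Then $\tau(I-Q_s)\le p_s/\Lambda'$. Define
$$O_{v,a}=B_{v,a}B_{v,a}^\top/\Lambda,\qquad O_{s,b}=Q_sA_{s,b}A_{s,b}^\top Q_s/\Lambda'.$$
These matrices are positive semidefinite, and they sum to at most $I$ for each question.

The $A_{\nu,a}$ and all the projectors respect the direct sum decomposition of the modulation. The $O_{\nu,a}$ are thus block diagonal, with blocks of size at most $2D$. Their value in the game is an average of the values of the blocks, so it is at most $\delta$. Writing $B_a=B_{v,a}$ and $\pi=\pi_{vs}$, this says that
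$$\mathbb E\sum_a\|B_a^\top Q_sA_{s,\pi(a)}\|_2^2\le\Lambda\Lambda'\delta.\tag{16}$$

Let $\Gamma_a=B_aB_a^\top B_a$. Since $\Gamma_a=Q_v\Gamma_aQ_v'$, we have $\kappa_v=\sum_a\tau(\Gamma_a^\top A_{v,a})$. Write $a\sim a'$ when $a\ne a'$ and $\pi(a)=\pi(a')$. Consistency (2) gives
$$\kappa_v=\sum_a\tau(\Gamma_a^\top Q_sA_{s,\pi(a)})+\sum_a\tau\big(\Gamma_a^\top(I-Q_s)A_{v,a}\big)-\sum_{a\sim a'}\tau(\Gamma_a^\top Q_sA_{v,a'}).$$
We bound the three sums by the Cauchy–Schwarz inequality.

By (8) and (16), the first sum has mean at most $\Lambda^{3/2}\sqrt{\Lambda'\delta}$.

For the second, (8) implies $\sum_a\Gamma_a\Gamma_a^\top\preceq\Lambda^3I$. The sum is therefore at most $\sqrt{\Lambda^3p_sp_v/\Lambda'}$. By (7), its mean is at most $\Lambda^{3/2}\sqrt{2/(\beta\Lambda')}$.

For the third, cyclicity of the trace gives
$$|\tau(\Gamma_a^\top Q_sA_{v,a'})|=|\tau(B_aB_a^\top Q_sA_{v,a'}B_a^\top)|\le\|B_a\|_4^2\,\|A_{v,a'}B_a^\top\|_2.$$
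Neither factor on the right depends on $s$. Smoothness, (7) and (8) give
$$\mathbb E\sum_{a\sim a'}\|B_a\|_4^4\le t\Lambda^2,\qquad\mathbb E\sum_{a\sim a'}\|A_{v,a'}B_a^\top\|_2^2\le\frac\delta t\Lambda\,\mathbb Ep_v\le\frac{2\delta\Lambda}t.$$
The mean absolute value of the third sum is thus at most $\Lambda^{3/2}\sqrt{2\delta}$.

With our choice of $\Lambda'$, the three bounds add up to at most $(1+2\sqrt2)\Lambda^{3/2}(\delta/\beta)^{1/4}$. ∎

### D. Proof of Lemma 4

Write $\rho=\mathrm{SNR}$.

**Step 1: a set of columns for each user.** Let $\mathcal K(u)$ index the $N$ smallest values of $e_k$, with ties broken by index. Let $\bar e$ be the average of these values, and put
$$\theta=\frac1N\sum_{k\notin\mathcal K(u)}(1-e_k).$$
We have $1-e_k=[H^\top(\rho^{-1}I+HH^\top)^{-1}H]_{kk}$. These numbers sum to at most $N$, so $\theta\le\bar e$.

For $k\notin\mathcal K(u)$, we have $-\ln e_k\le(1-e_k)/\bar e$. Together these columns contribute at most $1$ to $I_{\rm L}$.

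For $k\in\mathcal K(u)$, let $\ell_k$ be the squared length of column $k$. Then $1/e_k\le1+\rho\ell_k\le\rho e^{\ell_k}$, and so
$$-\ln e_k=-e_k\ln e_k-(1-e_k)\ln e_k\le1+(1-e_k)\ln\rho+\ell_k.$$

Summing gives $I_{\rm L}\le2+(1-\theta)\ln\rho+\|H\|_2^2$. The hypothesis and (7) now imply $\mathbb E\theta\le4/\ln\rho$. Also,
$$\theta=\|(\rho^{-1}I+HH^\top)^{-1/2}(H-H_{\mathcal K(u)})\|_2^2.$$
By Hölder's inequality,
$$\mathbb E\|H-H_{\mathcal K(u)}\|_1\le\mathbb E\sqrt{\theta(1+\|H\|_2^2)}\le\eta,\qquad\eta=\sqrt{8/\ln\rho}.\tag{17}$$

**Step 2: removing the dependence on $\zeta$.** Draw a user $(\nu,\zeta)$ and independent uniform bits $\sigma_a$. For each $q$th root of unity $w$, put
$$u_w=\big(\nu,(w^{\sigma_a}\zeta_a)_a\big).$$
Each $u_w$ has the law of a random user, and the joint law of the family is invariant under rotation of $w$. By (6), the matrices $H^w=H(h_{u_w})$ have the form $H'+w\cdot H''$.

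Let $\mathcal Z$ consist of the columns that lie outside $\mathcal K(u_1)$ but inside every other $\mathcal K(u_w)$. At most $qN/(q-1)$ columns belong to exactly $q-1$ of these $q$ sets. By symmetry, $\mathbb E|\mathcal Z|\le N/(q-1)$.

Write $\tilde H$ for $H^w$ at $w=-1$. Then
$$\mathbb E\|\tilde H_{\mathcal Z}\|_1\le\mathbb E\big[\sqrt{|\mathcal Z|/N}\,\|\tilde H\|_2\big]\le(q-1)^{-1/2}.$$

Partition the remaining columns outside $\mathcal K(u_1)$ into sets $\mathcal Z_w$, $w\ne1$, with $\mathcal Z_w$ disjoint from $\mathcal K(u_w)$. For $c=2/(1-w)$, we have
$$\tilde H=(1-c)\cdot H^1+c\cdot H^w,\qquad|c|,\ |1-c|\le q/2.$$
By (17), $\mathbb E\|\tilde H_{\mathcal Z_w}\|_1\le q\eta$. Adding these bounds gives
$$\mathbb E\|\tilde H-\tilde H_{\mathcal K(u_1)}\|_1\le q^2\eta+(q-1)^{-1/2}.\tag{18}$$

For each $\nu$, choose a value $\zeta^0$ of $\zeta$ that minimizes the conditional expectation in (18), and set $\mathcal K_\nu=\mathcal K(\nu,\zeta^0)$. This conditional expectation equals $\mathbb E_\sigma\|\sum_a(-1)^{\sigma_a}A_a'\|_1$, where
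$$A_a'=\zeta_a^0\cdot\big(A_{\nu,a}-(A_{\nu,a})_{\mathcal K_\nu}\big).$$

Given $\nu$, the matrix $H-H_{\mathcal K_\nu}$ has the law of $\sum_a(-1)^{\sigma_a}\chi_a\cdot A_a'$, where the $\chi_a$ are independent uniform $q$th roots of unity. Split each $\chi_a$ into its real and imaginary parts. Multiplying the terms of a random sign sum by numbers in $[-1,1]$ does not increase its expected norm, by convexity. Hence $\mathbb E\|H-H_{\mathcal K_\nu}\|_1$ is at most twice the right side of (18). ∎
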